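# Certified Minimax Unlearning with a Compressed Dual: Optimal Memory and Deletion Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax model is often trained for its primal variable alone, and its dual variable may be much larger. We ask how much of the dual must be remembered in order to remove samples from the primal with an $(\epsilon,\delta)$ certificate. We answer this, up to logarithmic factors and for constant $\epsilon$, for smooth strongly-convex-strongly-concave losses with dimensions $d_1\le d_2$. If the loss has degree $k$ in the dual, the optimal population risk with $s\ge d_1$ bits of memory, after deleting a fraction $\alpha$ of $n$ samples, is
$$\frac1n+\alpha^2+\frac{d_1\alpha^2}{1+s\alpha+\frac{s}{d_1}\min\{1,s/d_2\}^{k-1}}.$$
For quadratic games and small $\alpha$, unlearning therefore starts to beat differential privacy at $\sqrt{d_1d_2}$ bits, and it matches retraining at $d_1\sqrt{d_2}+d_1^2$ bits. Both can be far less than the size of the dual variable, whereas Hessian-based unlearning stores $d_2^2$ numbers. For general smooth losses the first threshold is $d_2$. The lower bounds hold for all learning and unlearning algorithms.

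## 1 Introduction

In many uses of minimax learning the two variables have different fates. The generator, classifier or value function $\omega\in\mathbb R^{d_1}$ is deployed. The discriminator or critic $\nu\in\mathbb R^{d_2}$ is discarded when training ends.

Deletion requests complicate this practice. The certified minimax unlearning method of Liu, Lou, Qin and Ren (2023) keeps both variables and a total Hessian for each, so its memory is dominated by the player that is never deployed. The dual cannot simply be dropped, because the influence of a sample on $\omega$ depends on its gradient at the saddle point. This raises a question that, to our knowledge, has not been studied:

*If only the primal model is released, how much of the dual must be remembered?*

The answer depends on the degree $k$ of the loss in the dual variable. Write $\alpha=m/n$ for the deleted fraction, let $k=\infty$ stand for general smooth losses, and define
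$$Q_k(s)=\frac s{d_1}\min\Big\{1,\frac s{d_2}\Big\}^{k-1},\qquad Q_\infty(s)=\frac s{d_1}\mathbf 1\{s>d_2/4\},$$
$$R_k(s)=\frac1n+\alpha^2+\frac{d_1\alpha^2}{1+s\alpha+Q_k(s)}.\tag{1}$$
We prove that $R_k(s)$ is the optimal risk with $s$ bits. Table 1 lists the resulting thresholds.

*Table 1. Necessary and sufficient memory, up to logarithms, when $\sqrt n\le m\le n/d_2$. Differential privacy (DP) has risk $d_1\alpha^2$ and retraining has risk $\alpha^2$. A Newton step stores about $d_2^2$ numbers in every row.*

| Dependence on the dual | Bits to improve on DP | Bits to match retraining |
|---|---|---|
| Quadratic | $\sqrt{d_1d_2}$ | $d_1^2+d_1\sqrt{d_2}$ |
| Degree $k$ | $d_1^{1/k}d_2^{1-1/k}$ | $d_1^2+d_1^{2/k}d_2^{1-1/k}$ |
| General smooth | $d_2$ | $d_1^2+d_2$ |

The paper makes four contributions.

- *Unlearning algorithm:* We store very noisy copies of the dual variable and of the primal rows of the inverse Hessian. A debiasing step makes the first usable, and the noise in the second becomes part of the certification noise.
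- *Generalization and deletion capacity:* Together with two baselines, the algorithm attains (1).
- *Matching lower bound:* No certified pair of algorithms improves on (1), for any $k$. The proof combines fingerprinting with an information inequality for Gaussian tensors with planted signs.
- *A correction:* The update of Liu et al. omits a first-order term, which cannot be recovered from the two total Hessians (Section 4.1).

## 2 Related work

**Certified unlearning.** Newton-step unlearning is due to Guo et al. (2020) and Sekhari et al. (2021), and Liu et al. (2023) brought it to minimax models. For minimization with unrestricted memory, Regehr, Kamath and Lowy (2026) show that the optimal risk at constant $\epsilon$ is $1/n+\alpha^2$. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the memory needed to unlearn hypothesis classes. Radić, Singhal and Sanyal (2026) bound what a given learner must memorize. These works do not treat a variable that is needed in training but is not released.

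**Compression and communication.** The exponents in Table 1 have precedents. Raz (1999) and Gosset and Smolin (2019) estimate bounded quadratic forms of a unit vector in dimension $d$ from about $\sqrt d$ bits. Hidden matching needs $\Omega(\sqrt d)$ bits (Gavinsky et al., 2007), and hidden hypermatching needs $\Omega(d^{1-1/k})$ bits (Verbin and Yu, 2011). We borrow the use of hypercontractivity from these lower bounds, but they do not imply ours. Hypermatching polynomials with $k\ge3$ are not uniformly smooth on the Euclidean ball at the required scale. In addition, the learner has seen every sample that may be deleted, and the output may carry noise much larger than the effect of a deletion.

**Other borrowed tools.** We simulate a noisy channel by rejection sampling (Harsha et al., 2007), as Feldman and Talwar (2021) do to compress private messages. Debiasing by Hermite polynomials is classical; see Cai and Low (2011). The lower bound also uses fingerprinting (Bun, Ullman and Vadhan, 2014) and the second moment method for spiked tensors (Montanari, Reichman and Zeitouni, 2015).

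## 3 Preliminaries and Baseline Solutions

### 3.1 Minimax Learning

Let $\mathcal W\subset\mathbb R^{d_1}$ and $\mathcal V\subset\mathbb R^{d_2}$ be the closed unit balls, and write $\theta=(\omega,\nu)$. The population loss $F=\mathbb E_{z\sim\mathcal D}f(\cdot;z)$ has saddle point $\theta^*=(\omega^*,\nu^*)$. The average loss $F_S$ on a dataset $S$ has saddle point $\theta_S=(\omega_S,\nu_S)$.

**Assumption 1.** Each $f(\cdot;z)$ is $L$-Lipschitz, with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian. It is $\mu$-strongly convex in $\omega$ and $\mu$-strongly concave in $\nu$. For every distribution $\mathcal D$, we have $\nabla F(\theta^*)=0$.

This is the setting of Liu et al., with the stationarity used in their proofs made explicit.

**Assumption 2 (Dual degree $k$).** Each $f(\omega,\cdot\,;z)$ is a polynomial of degree at most $k$, where $k\ge2$. The value $k=\infty$ imposes no restriction.

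The *primal risk* of a random output $\omega$ is $\mathbb E[\max_\nu F(\omega,\nu)-F(\theta^*)]$. It is the primal player's share of the strong primal-dual risk.

**Notations.** Throughout, $1\le m\le n/8$, $\;d_1\le d_2$, $\;0<\epsilon<1$ and $0<\delta\le n^{-2}$. The integer $s$ satisfies $d_1\le s\le d_2^2$; larger $s$ does not change the order of (1). Put $q=\lceil s/d_1\rceil$ and $\Lambda=\ln(d_2/\delta)$. Constants $c,C$, and those in $\lesssim$, depend only on $L,\ell,\rho,\mu,k$. The notation $\tilde O$ also hides powers of $\Lambda$.

### 3.2 $(\epsilon,\delta)$-Certified Unlearning with Bounded Memory

The learner $A$ maps a dataset to a bit string, which is all that is kept, the model included. The unlearner $\bar A$ receives this string and the deleted samples $U$ with their positions, and returns a point of $\mathcal W$. The two may share a data-independent random string. Our lower bound allows this for free, and Appendix B.4 removes it from the upper bound.

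**Definition 1 (Sekhari et al., 2021).** The pair is *$(\epsilon,\delta)$-certified* if the following holds whenever $|S|=n$, $U\subseteq S$ and $|U|\le m$. The outputs $Y=\bar A(U,A(S))$ and $Y'=\bar A(\emptyset,A(S\setminus U))$ satisfy $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for all events $O$, and likewise with $Y$ and $Y'$ exchanged.

**Definition 2.** The pair has *risk at most $\gamma$* if $\bar A(U(S),A(S))$ has primal risk at most $\gamma$ for every $\mathcal D$ and every rule $S\mapsto U(S)$ with $|U(S)|\le m$, where $S\sim\mathcal D^n$. The *deletion capacity* at a given memory size is the largest $m\le n/8$ for which some certified pair has risk at most $\gamma$.

### 3.3 Baseline Solutions: Forgetting the Dual Entirely

*Output perturbation* stores $\omega_S$, ignores the request and adds Gaussian noise; compare Zhang et al. (2022). *Subsampling* stores primal models trained on small random subsamples, and averages $q$ of those that avoid $U$. It combines ideas of Bourtoule et al. (2021) and Ullah et al. (2021) with model averaging (Zhang, Duchi and Wainwright, 2013).

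**Theorem 1 (Baselines).** Under Assumption 1:

(a) Output perturbation is $(\epsilon,\delta)$-certified with $\tilde O(d_1)$ bits and risk $\tilde O(1/n+d_1\alpha^2/\epsilon^2)$.

(b) Subsampling is $(0,\delta)$-certified with $\tilde O(s)$ bits and risk $O(1/n+\alpha^2+d_1\alpha/s)$.

These account for the terms $1$ and $s\alpha$ in the denominator of (1). By (b), a constant target risk already permits linearly many deletions. The dual matters at higher accuracy.

## 4 Certified Minimax Unlearning with a Compressed Dual

Proofs for Sections 3 and 4 are in Appendix B, and proofs for Section 5 are in Appendix C.

### 4.1 Intuition for the Unlearning Update

Let $M$ consist of the first $d_1$ rows of $\nabla^2F_S(\theta_S)^{-1}$. In terms of the total Hessian $\mathtt D_{\omega\omega}=\partial_{\omega\omega}-\partial_{\omega\nu}\partial_{\nu\nu}^{-1}\partial_{\nu\omega}$ of $F_S$ at $\theta_S$, Lemma 2 gives
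$$\omega_{S\setminus U}=\omega_S+M\cdot\frac1n\sum_{z\in U}\nabla f(\theta_S;z)+O(\alpha^2),\qquad M=\mathtt D_{\omega\omega}^{-1}\big[\,I,\ -\partial_{\omega\nu}\partial_{\nu\nu}^{-1}\big].\tag{2}$$

Liu et al. keep only the first block of $M$, and this is not enough. Take $f=\frac12\omega^2-\frac12\nu^2+b\omega\nu+c\nu$ with $z=(b,c)$. Let $S$ contain $m$ copies each of $(0,\frac12)$ and $(0,-\frac12)$, and $n-2m$ copies of $(b_0,0)$, where $b_0=\pm\frac12$. Delete the copies of $(0,\frac12)$.

The saddle point $(0,0)$, both total Hessians and the deleted samples are the same for both signs of $b_0$. With bars denoting retained averages, $\omega_{S\setminus U}=-\bar b\bar c/(1+\bar b^2)$ has the sign of $b_0$ and magnitude at least $\alpha/7$. So no rule based on those inputs attains the $O(\alpha^2)$ closeness stated in their Lemma 1. (Its proof applies stationarity of $F_{S\setminus U}$ at the best response of $F_S$.) We use none of their guarantees.

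We compress both $M$ and $\nu_S$ in (2). A sample $\hat\nu\sim\mathcal N(\nu_S,I/s)$ can be stored in $\tilde O(s)$ bits. When $s\ll d_2$ it lies far outside $\mathcal V$, but a polynomial can still be evaluated there. Gaussian noise acts on polynomials by the operator $e^{\Delta/2s}$, where $\Delta$ is the Laplacian in $\nu$. Its inverse $e^{-\Delta/2s}=\sum_j(-\Delta/2s)^j/j!$ is a finite sum, and applying it removes the bias.

### 4.2 Proposed Algorithms

Assume $Q=Q_k(s)>0$. From now on, $\bar\omega_S$ and $\bar\nu_S$ denote deterministic roundings of $\omega_S$ and $\nu_S$ inside their balls, with error at most $n^{-2}$.

> **Algorithm 1 (Learning).**
> 1. Compute $\theta_S$ and $M$, and store $\bar\omega_S$.
> 2. For each row $M_i$, store an independent $\hat M_i\sim\mathcal N(M_i,I/(\mu^2q))$, using Lemma 3.
> 3. If $s>d_2/4$, store $\bar\nu_S$. Otherwise store an independent $\hat\nu\sim\mathcal N(\nu_S,I/s)$, using Lemma 3.

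> **Algorithm 2 (Unlearning, with noise level $\sigma$).**
> 1. Form the map $g(\nu)=\frac1n\sum_{z\in U}\nabla f(\bar\omega_S,\nu;z)$.
> 2. Set $\hat g=g(\bar\nu_S)$ if $s>d_2/4$, and $\hat g=(e^{-\Delta/2s}g)(\hat\nu)$ otherwise.
> 3. Draw $\zeta\sim\mathcal N\big(0,(\sigma^2-\|\hat g\|^2/(\mu^2q))_+\,I_{d_1}\big)$.
> 4. Return the projection of $\bar\omega_S+\hat M\hat g+\zeta$ onto $\mathcal W$.

Given $\hat g$, the error $(\hat M-M)\hat g$ is an isotropic Gaussian vector. Step 3 raises its variance to a level that does not depend on the request.

### 4.3 Analysis

**Certified Unlearning Guarantee.**

**Lemma 1 (Closeness Upper Bound).** Under Assumptions 1 and 2, with probability at least $1-\delta/4$ over an exactly Gaussian $\hat\nu$,
$$\max\Big\{\|\bar\omega_S+M\hat g-\bar\omega_{S\setminus U}\|,\ \frac{\|\hat g\|}{\mu\sqrt q}\Big\}\le\tau:=C\Big(\frac{\Lambda^{k/2}\alpha}{\sqrt Q}+\alpha^2\Big).$$
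If $s>d_2/4$, the bound is deterministic and the factor $\Lambda^{k/2}$ is omitted.

**Theorem 2 (Certification).** With $\sigma=2\tau\sqrt{\ln(5/\delta)}/\epsilon$, Algorithms 1 and 2 are $(\epsilon,\delta)$-certified and use $O(s\Lambda)$ bits.

**Generalization Guarantee.**

**Theorem 3 (Population Primal Risk).** Algorithms 1 and 2 have risk
$$\tilde O\Big(\frac1n+\alpha^2+\frac{d_1\alpha^2}{\epsilon^2Q}+\frac{d_1\alpha^4}{\epsilon^2}\Big).$$
For every $k$ and $s$, either this pair or one of the baselines has risk $\tilde O(R_k(s)/\epsilon^2)$ with $\tilde O(s)$ bits.

**Deletion Capacity.**

**Theorem 4 (Deletion Capacity).** Let $\epsilon$ be constant and $C\Lambda^C/n\le\gamma\le1$. With $\tilde O(s)$ bits, the deletion capacity is at least $\lfloor m_k(s)/(C\Lambda^C)\rfloor$, where
$$m_k(s)=n\min\Big\{\sqrt\gamma,\ \sqrt{\frac{\gamma\,(1+Q_k(s))}{d_1}}+\frac{\gamma s}{d_1}\Big\}.$$

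## 5 A Matching Lower Bound for All Algorithms

**Theorem 5.** For every $k\in\{2,3,\dots,\infty\}$ there is a loss satisfying Assumptions 1 and 2, with absolute constants $L,\ell,\rho,\mu$, for which the following hold.

(a) **Population Primal Risk:** Every $(\epsilon,\delta)$-certified pair with $s$ bits has risk at least $c\,R_k(s)$.

(b) **Deletion Capacity:** The deletion capacity with $s$ bits is at most $C\,m_k(s)$.

In the hard instance, half of the data determine the coupling and the approximate location of the dual optimum. The other half fall into about $1/\alpha$ groups, and group $j$ pushes $\omega^*$ in a random direction $u_j$. An accurate model is correlated with the $u_j$, while a model retrained without group $j$ is independent of $u_j$.

The unlearner must either mask this correlation with noise or subtract it. Subtraction requires information about $u_j$. The deleted samples show only a Gaussian tensor that is independent of $u_j$. We prove that the tensor and the memory together carry $O(1+s\alpha+Q_k(s))$ nats about $u_j$, on average over $j$.

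## 6 Conclusion

The memory needed to unlearn a primal model is governed by the degree of the loss in the dual. For quadratic games it can grow as the square root of the dual dimension, and for general smooth games no such saving is possible.

The bounds match up to logarithms for constant $\epsilon$ and one batch of deletions. We have not determined the sharp dependence on $\epsilon$, $k$ or the condition number. Our encoder takes time polynomial in $1/\delta$. Merely convex-concave losses remain open.

## References

- Bourtoule et al. Machine unlearning. IEEE S&P, 2021.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- Carlen, Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.
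- Cherapanamjeri, Garg, Rajaraman, Sekhari, Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Feldman, Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
- Gavinsky, Kempe, Kerenidis, Raz, de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
- Ghazi et al. Ticketed learning–unlearning schemes. COLT, 2023.
- Gosset, Smolin. A compressed classical description of quantum states. TQC, 2019.
- Guo, Goldstein, Hannun, van der Maaten. Certified data removal from machine learning models. ICML, 2020.
- Harsha, Jain, McAllester, Radhakrishnan. The communication complexity of correlation. CCC, 2007.
- Kellogg. On bounded polynomials in several variables. Math. Z., 1928.
- Lehec. Representation formula for the entropy and functional inequalities. Ann. IHP Probab. Stat., 2013.
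- Liu, Lou, Qin, Ren. Certified minimax unlearning with generalization rates and deletion capacity. NeurIPS, 2023.
- Montanari, Reichman, Zeitouni. On the limitation of spectral methods. NeurIPS, 2015.
- Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.
- O'Donnell. *Analysis of Boolean Functions*. 2014.
- Radić, Singhal, Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.
- Regehr, Kamath, Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, Acharya, Kamath, Suresh. Remember what you want to forget. NeurIPS, 2021.
- Ullah, Mai, Rao, Rossi, Arora. Machine unlearning via algorithmic stability. COLT, 2021.
- Vershynin. *High-Dimensional Probability*. 2018.
- Zhang, Duchi, Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.
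- Zhang, Thekumparampil, Oh, He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. NeurIPS, 2022.

## A Standard Facts and Supporting Lemmas

### A.1 Standard Facts

Information is measured in nats. Densities on finite sets are relative to the uniform law.

**(F1) Gaussian mechanism** (Dwork and Roth, 2014). If $\|a-a'\|\le\tau$ and $\sigma>\tau\sqrt{2\ln(1.25/\delta')}/\epsilon$, then $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ are $(\epsilon,\delta')$-indistinguishable.

**(F2) Kellogg's inequality** (1928). A real polynomial $p$ of degree at most $k$ satisfies $\sup\|\nabla p\|\le k^2\sup|p|$ on the Euclidean unit ball.

**(F3) Gaussian hypercontractivity** (O'Donnell, 2014). If $X$ is a polynomial of degree at most $k$ in Gaussian variables and $t\ge2$, then $(\mathbb E\|X\|^t)^{1/t}\le t^{k/2}(\mathbb E\|X\|^2)^{1/2}$. The vector case follows from the scalar case by Minkowski's inequality.

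**(F4) Two-function hypercontractivity** (O'Donnell, 2014). Let $y,y'\in\{\pm1\}^d$ be independent, with densities $\phi,\psi\le e^b$. For $|t|\le1$,
$$\mathbb E\prod_i(1+ty_iy_i')\le\|\phi\|_{1+|t|}\|\psi\|_{1+|t|}\le e^{2b|t|}.$$

**(F5) Donsker–Varadhan.** $\mathbb E_{\mathsf P}\Phi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^\Phi$.

**(F6) Entropic Brascamp–Lieb** (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). Let $\mathsf N$ be the standard Gaussian law, and let orthogonal projections satisfy $\sum_j\Pi_j\preceq\chi I$. Then $\sum_j\mathrm{KL}(\Pi_j\mathsf P\|\Pi_j\mathsf N)\le\chi\,\mathrm{KL}(\mathsf P\|\mathsf N)$. This follows from the usual statement for decompositions of the identity by adding weighted rank-one projections.

**(F7) Norm bounds** (see Vershynin, 2018). For independent uniform unit vectors $u_j\in\mathbb R^{d_1}$,
$$\mathbb Ee^{\langle a,u_1\rangle}\le e^{\|a\|^2/2d_1},\qquad\mathbb E\Big\|\sum_{j\le T}u_ju_j^\top\Big\|\lesssim1+T/d_1.$$
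A standard Gaussian $d_1\times d$ matrix has expected operator norm at most $\sqrt{d_1}+\sqrt d$. For a tensor, let $\|W\|$ be its norm as a multilinear form. By Sudakov–Fernique, a standard Gaussian $W\in(\mathbb R^d)^{\otimes k}$ has $\mathbb E\|W\|\le k^{3/2}\sqrt d$.

### A.2 Supporting Lemmas

**Lemma 2.** Under Assumption 1:

(a) $\frac\mu2\|\omega-\omega^*\|^2\le\max_\nu F(\omega,\nu)-F(\theta^*)\lesssim\|\omega-\omega^*\|^2$.

(b) $\|M\|\le1/\mu$, $\ \|\theta_{S\setminus U}-\theta_S\|\le L\alpha/\mu$, and (2) holds.

(c) If $S\sim\mathcal D^N$, then $\mathbb E\|\theta_S-\theta^*\|^2\lesssim1/N$ and $\|\mathbb E\theta_S-\theta^*\|\lesssim1/N$.

*Proof.* The field $(\nabla_\omega F,-\nabla_\nu F)$ is $\mu$-strongly monotone. So for every distribution, empirical ones included,
$$\|\nabla^2F^{-1}\|\le1/\mu,\qquad\mu\|\theta-\theta^*\|\le\|\nabla F(\theta)\|.\tag{3}$$

(a) For the lower bound take $\nu=\nu^*$. For the upper bound, strong concavity gives $\max_\nu F(\omega,\nu)\le F(\omega,\nu^*)+\|\nabla_\nu F(\omega,\nu^*)\|^2/2\mu$. Now use smoothness and $\nabla F(\theta^*)=0$.

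(b) Put $\theta'=\theta_{S\setminus U}$. Stationarity gives $\nabla F_S(\theta')=\frac1n\sum_U\nabla f(\theta';z)$, which has norm at most $L\alpha$. So (3) bounds the distance. The left side equals $\nabla^2F_S(\theta_S)(\theta'-\theta_S)+O(\alpha^2)$, and the right side equals $\frac1n\sum_U\nabla f(\theta_S;z)+O(\alpha^2)$. Multiply by $M$.

(c) By (3), $\mu^2\mathbb E\|\theta_S-\theta^*\|^2\le\mathbb E\|\nabla F_S(\theta^*)\|^2\le L^2/N$. Let $S'$ be $S$ with $z_1$ resampled. Then $\|\theta_{S'}-\theta_S\|\le2L/(\mu N)$ by (3), and $\mathbb E\nabla f(\theta_S;z_1)=0$ by symmetry. Hence
$$\mathbb E\nabla F(\theta_S)=\mathbb E[\nabla f(\theta_{S'};z_1)-\nabla f(\theta_S;z_1)]=O(1/N).$$
Taylor's theorem also gives $\mathbb E\nabla F(\theta_S)=\nabla^2F(\theta^*)(\mathbb E\theta_S-\theta^*)+O(1/N)$. ∎

**Lemma 3 (Storing a Gaussian sample).** Let $\|a\|\le1$, $\beta\in(0,\frac12)$ and $t\in\mathbb N$. With shared randomness, $O(t\ln(1/\beta))$ bits suffice to store a vector whose law is within total variation $t\beta$ of $\mathcal N(a,I/t)$.

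*Proof.* By averaging independent copies, it suffices to treat $t=1$. The shared string lists independent $h_i\sim\mathcal N(0,I)$. The likelihood ratio $w(h)=e^{\langle a,h\rangle-\|a\|^2/2}$ has $\mathbb Ew^2\le e$. With $B=2e/\beta$, accept $h_i$ with probability $\min\{1,w(h_i)/B\}$, and store the first accepted index.

Since $\mathbb E(w-B)_+\le e/B=\beta/2$, the accepted vector is within $\beta/2$ of the target. Each trial succeeds with probability at least $1/2B$. Stopping after $\lceil2B\ln(2/\beta)\rceil$ trials costs another $\beta/2$. ∎

**Lemma 4 (Debiasing).** Let $p:\mathbb R^{d_2}\to\mathbb R^r$ be a polynomial map of degree at most $j$, where $1\le j\le k$, with $\|p\|\le1$ on $\mathcal V$. Let $\nu\in\mathcal V$, $s\le d_2$ and $\hat\nu\sim\mathcal N(\nu,I/s)$. Then
$$\mathbb E\|(e^{-\Delta/2s}p)(\hat\nu)-p(\nu)\|^2\lesssim r\,d_2^{\,j-1}/s^j.$$

*Proof.* Expand $p(\nu+h)=\sum_\beta\partial^\beta p(\nu)h^\beta/\beta!$ over multi-indices. The operator $e^{-\Delta/2s}$ sends $h^\beta$ to the Hermite polynomial $s^{-|\beta|/2}\mathrm{He}_\beta(\sqrt s\,h)$. These are orthogonal under $\mathcal N(0,I/s)$, with second moments $\beta!\,s^{-|\beta|}$. So the expectation equals $\sum_{i=1}^j\|\nabla^ip(\nu)\|_F^2/(i!\,s^i)$.

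Fix an output coordinate and $i-1$ partial derivatives. By repeated use of (F2), the resulting polynomial has gradient of norm at most $k^{2i}$. Therefore $\|\nabla^ip(\nu)\|_F^2\le k^{4i}r\,d_2^{\,i-1}$. Sum over $i$, using $s\le d_2$. ∎

## B Missing Proofs in Sections 3 and 4

By Lemma 2, a pair has risk $O(1/n+\alpha^2+v)$ if its output is within mean squared distance $v$ of $\omega_{S\setminus U}$ for all $S$ and $U$. We therefore bound $v$.

### B.1 Proof of Theorem 1

(a) We have $\|\bar\omega_S-\bar\omega_{S\setminus U}\|\lesssim\alpha$. Apply (F1) and project onto $\mathcal W$.

(b) Use the shared string to draw $q'=4q+\lceil8\ln(1/\delta)\rceil$ independent subsamples, each consisting of $N=\lfloor1/(2\alpha)\rfloor$ positions chosen with replacement. Store their rounded primal solutions and the size of the dataset. The unlearner averages the first $q$ models whose subsamples avoid $U$, and returns $0$ if there are fewer than $q$.

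Each subsample avoids $U$ with probability at least $\frac12$. By Hoeffding's inequality, failure has probability at most $e^{-q'/8}\le\delta$. Given success, the chosen subsamples are independent uniform subsamples of $S\setminus U$, exactly as in the retrained run. This proves certification. Lemma 2(c), applied to the uniform law on $S\setminus U$, gives
$$v\lesssim\frac1{qN}+\frac1{N^2}+\delta\lesssim\frac{d_1\alpha}s+\alpha^2.\qquad∎$$

### B.2 Proof of Lemma 1

By (2) and $n^{-2}\le\alpha^2$, we have $\|\bar\omega_S+Mg(\nu_S)-\bar\omega_{S\setminus U}\|\lesssim\alpha^2$. Also $\|g\|\le L\alpha$ on $\mathcal V$. If $s>d_2/4$, both claims follow, because $\|\hat g-g(\nu_S)\|\lesssim\alpha^2$ and $q\ge Q$.

Otherwise apply Lemma 4 three times. The maps $Mg$ and the $\omega$-block of $g$ have $d_1$ outputs and degree at most $k$. The $\nu$-block of $g$ has $d_2$ outputs and degree at most $k-1$. Since $d_1\le s$,
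$$\mathbb E\|M\hat g-Mg(\nu_S)\|^2\lesssim\frac{\alpha^2d_1d_2^{k-1}}{s^k}=\frac{\alpha^2}Q,\qquad\frac{\mathbb E\|\hat g\|^2}q\lesssim\frac{d_1}s\,\alpha^2\Big(\frac{d_2}s\Big)^{k-1}=\frac{\alpha^2}Q.$$
Apply (F3) with $t=\ln(8/\delta)$ and Markov's inequality to each vector. ∎

### B.3 Proofs of Theorems 2–4

*Theorem 2.* Apply Lemma 3 with $\beta=\delta/(24s)$ to each $\mu M_i$ and to $\nu_S$. This uses at most $d_1q+s\le3s$ copies. So the memory is $O(s\Lambda)$, and the stored vectors are jointly within $\delta/8$ of exact Gaussians.

For exact Gaussians, condition on any $\hat\nu$ in the event of Lemma 1. Since $\sigma\ge\tau$, the output before projection has law $\mathcal N(\bar\omega_S+M\hat g,\sigma^2I)$. In the retrained run $\hat g=0$, so its law before projection is exactly $\mathcal N(\bar\omega_{S\setminus U},\sigma^2I)$. By (F1) the two are $(\epsilon,\delta/4)$-indistinguishable. The total additive error is at most $\delta/4+\delta/4+e\delta/8<\delta$. ∎

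*Theorem 3.* The same description of the output gives $v\lesssim\tau^2+d_1\sigma^2+\delta$, which proves the first claim.

For the second, use output perturbation, subsampling or Algorithms 1–2 according as $1$, $s\alpha$ or $Q$ is largest. In the last case $\alpha\le Q/s\le1/d_1$, so $d_1\alpha^4\le\alpha^2$. ∎

*Theorem 4.* Up to absolute constants, the condition $d_1\alpha^2\le\gamma(1+s\alpha+Q)$ is equivalent to $\alpha\le\sqrt{\gamma(1+Q)/d_1}+\gamma s/d_1$. Combine this with $\alpha^2\le\gamma$ and Theorem 3. ∎

### B.4 Removing the Shared String

We follow Newman (1991). Round the output to a grid of $N_0=2^{\tilde O(d_1)}$ points. In Algorithms 1–2, also round $\nu_S$, $M$ and the coefficients of $g$ toward zero, using $\tilde O(1)$ bits per entry. If $s>d_2/4$, round $\hat g$ in place of $g$. This changes only the constant in Lemma 1.

Given the string, the output law is now determined by one of $N_1$ inputs, with $\ln\ln N_1=\tilde O(1)$. For subsampling, the input consists of the dataset size, the deleted positions and the rounded models of all $n^N$ subsamples. Then $\ln\ln N_1=\tilde O(N)$, and $N\le s$ whenever Theorem 3 selects that method.

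Apply Hoeffding's inequality and a union bound over inputs and events. This gives a fixed list of $O((N_0+\ln N_1)/\delta^2)$ strings such that using a random member changes every output law by at most $\delta$. Its index takes $\tilde O(s)$ bits. Starting from $\delta/5$ restores the certificate. The list is not explicit.

## C Missing Proofs in Section 5

Part (b) of Theorem 5 follows from (a) by the calculation used for Theorem 4. To prove (a), fix a certified pair with $s$ bits and risk $\gamma$, and put
$$G=1+s\alpha+Q_k(s),\qquad f_0=\tfrac12\|\omega\|^2-\tfrac12\|\nu\|^2.$$

The sample space of the hard loss is the disjoint union of the families below that are used for the given $k$. Every member satisfies $\langle\nabla_\omega f,\omega\rangle\ge0$ when $\|\omega\|=1$, and $\langle\nabla_\nu f,\nu\rangle\le0$ when $\|\nu\|=1$. These inequalities pass to mixtures and force the multipliers of both ball constraints to vanish. So all saddle points are stationary.

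### C.1 The First Two Terms

This step is the two-point case of the argument of Regehr et al. (2026).

**Lemma 5.** $\gamma\gtrsim1/n+\alpha^2$.

*Proof.* Take $f=f_0-z\omega_1$ with $z\in\{0,1\}$. The bound $1/n$ is the classical one for estimating a Bernoulli mean.

If $z\equiv0$, Markov's inequality gives $\Pr[\omega_1\ge\alpha/4]\le32\gamma/\alpha^2$ for every request. Now let $z\sim\mathrm{Bernoulli}(\alpha/2)$, and delete all ones if there are at most $m$. This happens with probability at least $\frac12$. The retained data then also arise from the all-zero dataset, so two uses of certification give
$$\Pr[\omega_1\ge\alpha/4]\le\tfrac12+32e^2\gamma/\alpha^2+4\delta.$$
Accuracy gives $\Pr[\omega_1<\alpha/4]\le32\gamma/\alpha^2$. Add the two bounds and use $\delta\le1/64$. ∎

### C.2 Reduction to an Information Bound

Let $T=\lceil2/\alpha\rceil$. A *planted ensemble* consists of a random $Z$ and pairs $(u_j,W_j)_{j\le T}$ that are i.i.d. given $Z$. Each $u_j$ is a uniform unit vector in $\mathbb R^{d_1}$ given $Z$. The random distribution $\mathcal D$ puts mass $\frac12$ on the sample $(0,Z)$ and mass $\frac1{2T}$ on each sample $(j,W_j)$. We call the first entry of a sample its *type*. We need two properties.

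**(P1)** $\mathbb E\langle\omega^*,u_j\rangle\gtrsim1/T$ for each $j$.

**(P2)** For every function $V$ of $(Z,W_1,\dots,W_T)$ with at most $2^s$ values,
$$\frac1T\sum_j\mathbb E\big\|\mathbb E[u_j\mid V,W_j]\big\|^2\lesssim G/d_1.$$

**Lemma 6.** If (P1) and (P2) hold, then $\gamma+\alpha^2\gtrsim d_1\alpha^2/G$.

*Proof.* Put $r^2=\gamma+\alpha^2$. Let $\mathcal R$ collect the types of the $n$ samples and all randomness of the algorithms. It is independent of the ensemble. Let $J$ be the set of types $j\ge1$ that occur at most $m$ times. Always $|J|\ge T/2$.

Let $Y_0$ be the output on the empty request. Let $Y_j$ be the output when all samples of type $j$ are deleted if $j\in J$, and $Y_0$ otherwise. By Lemma 2(a), $\mathbb E\|Y_j-\omega^*\|^2\lesssim\gamma$ for all $j\ge0$.

Let $\omega^*_{-j}$ be the primal optimum for $\mathcal D$ conditioned on the type not being $j$. By (3), $\|\omega^*_{-j}-\omega^*\|\lesssim\alpha$. Write
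$$\omega^*=(\omega^*-Y_0)+(Y_0-Y_j)+(Y_j-\omega^*_{-j})+\omega^*_{-j},$$
and apply $\mathbb E\frac1T\sum_{j\in J}\langle\cdot,u_j\rangle$ to both sides. By (P1), the left side is at least $c\alpha$. We bound the four terms on the right.

*First term.* The $u_j$ are independent and centered, so Cauchy–Schwarz gives $Cr/\sqrt T$.

*Second term.* Given $\mathcal R$, the memory $V$ is a function as in (P2), and $Y_0-Y_j$ is a function of $(V,W_j)$. Replace $u_j$ by its conditional expectation. Cauchy–Schwarz gives $Cr\sqrt{G/d_1}$.

*Third term.* For $j\in J$, let $Y'_j$ be the output of the retrained run. Given the ensemble and the types, certification implies $\mathbb E\phi(Y_j)\le e\,\mathbb E\phi(Y_j')+\delta\sup\phi$ for every $\phi\ge0$, and likewise in reverse. The reverse inequality yields
$$\mathbb E\,\mathbf 1_{j\in J}\|Y'_j-\omega^*_{-j}\|^2\lesssim r^2.$$
Given $j\in J$, the vector $u_j$ is uniform and independent of $Y'_j-\omega^*_{-j}$. Taking $\phi(Y)=\langle Y-\omega^*_{-j},u_j\rangle_+$ therefore bounds this term by $Cr/\sqrt{d_1}+2\delta$.

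*Fourth term.* It vanishes by independence.

Finally, $\delta\le\alpha^2\le r\sqrt\alpha$, and $\alpha\le G/d_1$ because $s\ge d_1$. Hence $\alpha\lesssim r\sqrt{G/d_1}$. ∎

By Lemmas 5 and 6, it remains to construct ensembles with (P1) and (P2).

### C.3 The Ensemble for Finite Degree

If $d_2<2k$, then $d_1<2k$ and Lemma 5 suffices. Otherwise let $d=\lfloor d_2/k\rfloor$, and let $\nu^1,\dots,\nu^k\in\mathbb R^d$ be disjoint blocks of $\nu$.

Let $Z=(\Gamma,x)$. Here $\Gamma$ is a standard Gaussian $d_1\times d$ matrix with columns $\Gamma_i$, and $x=(x^2,\dots,x^k)$ consists of independent uniform vectors in $\{\pm1\}^d$. Put
$$B=\frac\Gamma{\|\Gamma\|},\qquad X=\frac{x^2\otimes\cdots\otimes x^k}{d^{(k-1)/2}},\qquad\xi=\frac{(0,x^2,\dots,x^k,0)}{8\sqrt{kd}}\in\mathbb R^{d_2}.$$

To draw a pair $(u,W)$, take $u$ uniform and set $y_i=\operatorname{sign}\langle\Gamma_i,u\rangle$. The tensor $W\in(\mathbb R^d)^{\otimes k}$ has independent slices $W^{(i)}$ along its first index. Each is standard Gaussian conditioned on $\operatorname{sign}\langle W^{(i)},X\rangle=y_i$. Relative to the standard Gaussian law $\mathsf N$, this conditional law $\mathsf K_{x,y}$ has density
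$$\prod_{i\le d}\big(1+y_i\operatorname{sign}\langle W^{(i)},X\rangle\big).\tag{4}$$
The variables $u,x,y$ are independent and $y$ is uniform. So $W$ has marginal law $\mathsf N$.

With $p_W(\nu)=W(\nu^1,\dots,\nu^k)/\|W\|$, define
$$f(\cdot;(0,Z))=f_0-\tfrac12\omega^\top B\nu^1+\tfrac1{16}\|B\nu^1\|^2+2\langle\xi,\nu\rangle,\qquad f(\cdot;(j,W))=f_0+2\eta\,p_W(\nu).$$
On $\mathcal V$, the $i$-th derivative of $p_W$ has norm at most $k^{i/2}$. For $\eta\le1/(4k^{3/2})$, Assumptions 1 and 2 and the boundary inequalities therefore hold with absolute constants.

**Proof of (P1).** Let $\bar p=\frac1T\sum_jp_{W_j}$. Then
$$F=\tfrac12\|\omega-\tfrac14B\nu^1\|^2-\tfrac12\|\nu\|^2+\langle\xi,\nu\rangle+\eta\bar p(\nu),$$
so $\omega^*=\frac14B\nu^{*1}$ and $\nu^*=\xi+\eta\nabla\bar p(\nu^*)$.

The vectors $g_j=\nabla p_{W_j}(\xi)$ are supported on the first block and have norm at most $1$. Given $Z$ they are independent and symmetric, as one sees by replacing $u_j$ with $-u_j$. So their average $\bar g$ has $\mathbb E\|\bar g\|^2\le1/T$. Since $\nabla\bar p$ is $k$-Lipschitz and $\eta k\le\frac12$, we get $\|\nu^*-\xi\|\le2\eta\|\bar g\|$, and then
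$$\|\nu^*-\xi-\eta\bar g\|\le2k\eta^2\|\bar g\|.$$

For one pair $(u,W)$ with gradient $g$, the planted signs give
$$\langle Bg,u\rangle=(8\sqrt k)^{1-k}\sum_{i\le d}\frac{A_i}{\|\Gamma\|\,\|W\|},\qquad A_i=|\langle\Gamma_i,u\rangle|\,|\langle W^{(i)},X\rangle|.$$
Each $A_i$ is a product of two independent half-normal variables. By Hölder's inequality and (F7), each summand has expectation at least
$$\frac{(\mathbb EA_i^{1/3})^3}{\mathbb E\|\Gamma\|\,\mathbb E\|W\|}\gtrsim\frac1d.$$
Thus $\mathbb E\langle Bg,u\rangle\ge c_0$, where $c_0>0$ depends only on $k$. With $\bar u=\frac1T\sum_ju_j$, exchangeability gives
$$\mathbb E\langle\omega^*,u_j\rangle=\mathbb E\langle\omega^*,\bar u\rangle\ge\frac{c_0\eta-2k\eta^2}{4T}.$$
Choose $\eta=\min\{c_0/(4k),\,1/(4k^{3/2})\}$. ∎

The next lemma is the main step. It says that knowledge of $y$ is discounted by a factor $s/d$ for each hidden block of $x$.

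**Lemma 7 (Hidden signs).** Let $(u,x,y,W)$ be as above. Let $V$ be any jointly distributed variable with at most $2^s$ values, and put $\kappa=\min\{1,s/d\}^{k-1}$. Then
$$I(u;W\mid V)\le2I(W;V\mid u,x,y)+C\big(1+\kappa\,I(y;V\mid u,x)\big).$$

*Proof.* Write $I_y=I(y;V\mid u,x)$.

*Step 1: bounded posterior densities.* Define
$$\lambda_1=\big\lceil\ln^+\!\big(2^d\Pr[y\mid u,x,V]\big)\big\rceil,\qquad\lambda_2=\big\lceil-\ln\Pr[\lambda_1\mid u,x,V]\big\rceil,\qquad b=\min\{d,\lambda_1+\lambda_2\}.$$
Let $V^+=(u,V,\lambda_1,b)$ and $a=-\ln\Pr[V,\lambda_1,b\mid u]$. By Bayes' rule, $x$ has density at most $e^a$ given $V^+$. Since $b$ is a function of $(u,x,V,\lambda_1)$, the vector $y$ has density at most $e^b$ given $(V^+,x)$.

The negative part of a log-density has mean at most $1/e$, so $\mathbb E\lambda_1\le I_y+2$. Comparison with a geometric law gives $\mathbb E\lambda_2\le H(\lambda_1)+1\le\mathbb E\lambda_1+2$. Hence
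$$\mathbb Eb\le2I_y+6.\tag{5}$$

A variable with $N$ possible values takes one of probability below $1/(Nd)$ with probability at most $1/d$. Apply this conditionally to $V$, to $\lambda_1$ and to $(V,\lambda_1,b)$. Note that $\lambda_1,b\in\{0,\dots,d\}$ and $2^d\Pr[y\mid u,x,V]\le1/\Pr[V\mid u,x]$. We obtain
$$\Pr[a+b>C(s+\ln d)]\le3/d.\tag{6}$$

*Step 2: a second moment.* Fix $V^+$. Let $\mathsf Q$ be the mixture of $\mathsf K_{x,y}$ over the posterior of $(x,y)$, and let $\mathcal M=\int(d\mathsf Q/d\mathsf N)^2\,d\mathsf N$. For independent posterior draws $(x,y)$ and $(x',y')$, formula (4) gives
$$\mathcal M=\mathbb E\prod_i(1+ty_iy_i'),\qquad t=\tfrac2\pi\arcsin\langle X,X'\rangle.$$
Put $o=\max_{2\le l\le k}|\langle x^l,x'^l\rangle|/d$. Then $|t|\le o^{k-1}$. Applying (F4) given $x$ and $x'$ shows that $\mathcal M\le\mathbb E\exp(2b\,o^{k-1})$.

Applying (F4) to $x^l$ and $x'^l$ gives, for real $h$,
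$$\mathbb Ee^{h\langle x^l,x'^l\rangle}=(\cosh h)^d\,\mathbb E\prod_i\big(1+x_i^lx_i'^l\tanh h\big)\le e^{dh^2/2+2a|h|}.$$
So $\varphi=(o-2a/d)_+$ satisfies $\Pr[\varphi>h]\le2ke^{-dh^2/2}$ for $h>0$, and therefore $\mathbb Ee^{d\varphi^2/4}\le1+2k$.

Let $o_0=(4a+32b)/d$. If $o>o_0$, then $\varphi\ge o/2$ and $b\le do/32$, so $2b\,o^{k-1}\le d\varphi^2/4$. It follows that
$$\ln\mathcal M\le2b\min\{1,o_0\}^{k-1}+\ln(1+2k).$$
Average over $V^+$, using (5), (6) and $b\le d$:
$$\mathbb E\ln\mathcal M\lesssim1+(1+I_y)\min\Big\{1,\frac{s+\ln d}d\Big\}^{k-1}\lesssim1+\kappa I_y.\tag{7}$$
The last step is immediate if $s\ge\ln d$. If $s<\ln d$, then $I_y<\ln d$ and the middle expression is bounded.

*Step 3: dependence of $V$ on $W$.* Let $\mathsf P$ be the true law of $W$ given $V^+$. Applying (F5) with $\Phi=\ln(d\mathsf Q/d\mathsf N)$ gives
$$\mathrm{KL}(\mathsf P\|\mathsf N)=\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathbb E_{\mathsf P}\Phi\le2\,\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathcal M.$$
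Both $\mathsf P$ and $\mathsf Q$ are mixtures over the same posterior of $(x,y)$, and $V^+$ is a function of $(u,x,y,V)$. Joint convexity therefore gives $\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le I(W;V\mid u,x,y)$. Finally,
$$I(u;W\mid V)\le I(V^+;W)=\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf N).$$
Combine these with (7). ∎

**Proof of (P2).** Let $y_j$ be the sign vector of the $j$-th pair. The pairs are independent given $Z$, so $\sum_jI(u_j,W_j;V\mid Z)\le H(V)\le s$. Also $u_j$ is independent of $Z$, and $W_j$ is independent of $Z$ given $(u_j,x,y_j)$. Hence
$$\sum_j\big[I(u_j;V)+I(W_j;V\mid u_j,x,y_j)\big]\le\sum_j\big[I(u_j;V\mid Z)+I(W_j;V\mid u_j,Z)\big]\le s.\tag{8}$$

Next, $y_j$ is a function of $\Gamma^\top u_j$, and the other $u_i$ are independent of $(u_j,x,y_j)$. Thus
$$I(y_j;V\mid u_j,x)\le I(\Gamma^\top u_j;V\mid u_1,\dots,u_T,x).$$
Fix $u_1,\dots,u_T$ and $x$. Apply (F6) to the posterior of $\Gamma$ given $V$, with the projections $\Gamma\mapsto u_ju_j^\top\Gamma$. The mean divergence of this posterior from the prior is at most $s$. By (F7),
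$$\sum_jI(y_j;V\mid u_j,x)\le s\,\mathbb E\Big\|\sum_ju_ju_j^\top\Big\|\lesssim s\,(1+T/d_1).\tag{9}$$

Lemma 7, (8) and (9) give
$$\frac1T\sum_jI(u_j;V,W_j)\lesssim1+\frac sT+\frac{\kappa s}{d_1}\lesssim G.$$
By (F5) with a linear $\Phi$ and (F7), we have $\mathbb E\|\mathbb E[u_j\mid V,W_j]\|^2\le2I(u_j;V,W_j)/d_1$. This proves (P2), and with it Theorem 5 for finite $k$. ∎

### C.4 The Ensemble for General Smooth Losses

If $s>d_2/4$, then $R_\infty(s)\le R_2(s)$ and the quadratic ensemble suffices. Assume $s\le d_2/4$.

Let $\mathcal X$ be a maximal $\frac18$-separated subset of the ball of radius $\frac14$ in $\mathbb R^{d_2}$. Comparing volumes gives $|\mathcal X|\ge2^{d_2}$. Let $\psi(\nu)\in[0,1]$ be a fixed smooth function of $\|\nu\|^2$, equal to $1$ for $\|\nu\|\le\frac1{40}$ and to $0$ for $\|\nu\|\ge\frac1{20}$.

Let $Z=x$ be uniform on $\mathcal X$. Let each $W_j$ assign an independent uniform unit vector of $\mathbb R^{d_1}$ to every point of $\mathcal X$, and put $u_j=W_j(x)$. Define
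$$f(\cdot;(0,x))=f_0+2\langle x,\nu\rangle,\qquad f(\cdot;(j,W))=f_0-2\eta\sum_{x'\in\mathcal X}\psi(\nu-x')\langle W(x'),\omega\rangle.$$
The bumps have disjoint supports. So Assumption 1 and the boundary inequalities hold for a small absolute $\eta$. The saddle point is $(\frac\eta T\sum_ju_j,\ x)$, which gives (P1).

For (P2), fix $j$ and drop it from the notation. Let $\hat u(V,W)=\mathbb E[u\mid V,W]$, and set
$$\Phi(x,V,W)=d_1\langle\hat u,W(x)\rangle-\tfrac{d_1}2\|\hat u\|^2.$$
Let $W'$ be a copy of $W$ independent of everything else. Since $W$ is independent of $x$, (F5) gives
$$\tfrac{d_1}2\,\mathbb E\|\hat u\|^2=\mathbb E\Phi\le I(W;V\mid x)+\ln\mathbb Ee^{\Phi(x,V,W')}.\tag{10}$$

Take a Hilbert space feature map with $\langle\phi(a),\phi(a')\rangle=e^{d_1\langle a,a'\rangle}$, and put $\bar\phi=\mathbb E\phi(u)$. Then $e^{\Phi(x,V,W')}=\langle h,\phi(W'(x))\rangle$, where the unit vector $h=\phi(\hat u)/\|\phi(\hat u)\|$ depends only on $(V,W')$. By (F7), $\langle h,\bar\phi\rangle\le1$. The vectors $\phi(W'(x'))$ are independent and have norm $e^{d_1/2}$. Therefore
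$$\mathbb Ee^{\Phi(x,V,W')}\le1+\mathbb E\Big\|\sum_{x'}\Pr[x'\mid V]\big(\phi(W'(x'))-\bar\phi\big)\Big\|\le1+e^{d_1/2}\Big(\mathbb E\sum_{x'}\Pr[x'\mid V]^2\Big)^{1/2}.$$

The last expectation is at most $\mathbb E\max_{x'}\Pr[x'\mid V]\le2^s/|\mathcal X|$. Since $d_1\le s\le d_2/4$, the right side is at most $1+e^{d_2/8}2^{-3d_2/8}\le2$.

Finally, $\sum_jI(W_j;V\mid x)\le s$. Averaging (10) over $j$ bounds the left side of (P2) by $2(s/T+\ln2)/d_1\lesssim G/d_1$. This completes the proof of Theorem 5. ∎
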